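\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\iprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\eqdef}{\stackrel{\textrm{def}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{On the insufficiency of stochastic heavy ball:\\
a short proof with the sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heavy ball method (HB) accelerates gradient descent on quadratics when
gradients are exact. Kidambi, Netrapalli, Jain and Kakade (2018) showed that
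this can fail when each gradient comes from a single sample. On a two
dimensional regression problem with condition number $\kappa$, no stepsize and
momentum make the expected error decay faster than $\exp(-500t/\kappa)$. Their
proof is a spectral analysis of a $4\times4$ operator and takes several pages.

This note derives the result from one identity for a quadratic potential. The
proof is self-contained, takes about a page, and uses no eigenvalues,
determinants or expansions in $1/\kappa$. It also replaces $500$ by
$4c/(c-1)\le 8$, where $c\ge2$ is the fourth moment parameter of the problem,
and the same identity shows that this constant is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
Momentum is a standard addition to stochastic gradient descent (SGD) in large
scale learning~\citep{sutskever2013}. Its classical justification concerns
exact gradients, for which the heavy ball method~\citep{polyak1964} lowers the
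iteration count on a quadratic from the order of the condition number to the
order of its square root.

With stochastic gradients the picture changes. \citet[Proposition~3]{kidambi2018}
gave a noiseless linear regression problem on which HB, however it is tuned,
gains at most a constant factor over SGD, although the method
of~\citet{jain2017} does accelerate there. Their proof computes the quartic
characteristic polynomial of the operator that propagates second moments. It
treats large and small momentum separately and, in the latter case, locates a
root by bounding the coefficients of five powers of $1/\kappa$. A further
determinant calculation addresses whether the starting point excites the slow
eigendirection. The conclusion, however, involves only the expected error, so
one may ask:

\medskip
{\em Can the error of stochastic heavy ball be bounded from below directly,
without locating the spectrum of its covariance operator?}
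\medskip

It can. Fix a target rate $\rho^{2t}$. An explicit potential shows that a
coordinate can beat this rate only if the product of the stepsize and its
curvature lies in a certain interval. Momentum moves this interval, but the
ratio of its endpoints is at most $2\rho/((c-1)(1-\rho))$ for every value of
the momentum. Two curvatures that differ by this factor or more cannot both fit.

\subsection{Contributions}
\begin{enumerate}
\item We give a short proof of the lower bound of~\citet{kidambi2018}
(Section~\ref{sec:hb} and Appendix~\ref{app:lower}). It covers every stepsize,
every momentum in $[0,1]$, every condition number and every $c\ge 2$. The
original argument assumes $2<c<3000$ in its Lemma~12.
\item We reduce the constant in the exponent from $500$ to $4c/(c-1)$ and show
that it cannot be reduced further (Appendix~\ref{app:upper}).
\item We make explicit a condition on the starting point that the original
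proof uses tacitly, and without which the bound is false
(Remark~\ref{rem:init}).
\end{enumerate}
In brief: {\em the noise bounds the useful stepsizes from above, the target
rate bounds them from below, and momentum cannot pull the two bounds apart.}

\section{Notation}\label{sec:notation}
We write $w^{(j)}$ for the $j^{\textrm{th}}$ coordinate of $w\in\R^2$ and
$e_1,e_2$ for the standard basis. For a distribution over pairs
$(a,b)\in\R^2\times\R$, the objective is $f(w)=\frac12\E{(b-\iprod{w}{a})^2}$.
Given independent samples $(a_t,b_t)$, a stepsize $\delta>0$ and a momentum
$\alpha\in[0,1]$, HB starts from $w_{-1}=w_0$ and iterates
\begin{equation}\label{eq:hb}
w_{t+1}=w_t+\delta\,\big(b_t-\iprod{w_t}{a_t}\big)\,a_t+\alpha\,(w_t-w_{t-1}).
\end{equation}
SGD is the case $\alpha=0$.

\section{Suboptimality of Heavy Ball with the Sharp Constant}\label{sec:hb}
We use the problem instance of~\citet{kidambi2018}. Take $w^*\in\R^2$, scales
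$\sigma_1>\sigma_2>0$, and a random variable $z$ with $\E{z^2}=2$ and
$\E{z^4}=2c$, where $c\ge2$. With $J$ uniform on $\{1,2\}$ and independent of
$z$, a sample is
\[
a=\sigma_J\, z\, e_J,\qquad b=\iprod{w^*}{a}.
\]
Then $\E{(a^{(j)})^2}=\sigma_j^2$ and $\E{(a^{(j)})^4}=c\sigma_j^4$, and the
error splits as
\[
f(w)-f(w^*)=F_1(w)+F_2(w),\qquad
F_j(w)\eqdef\tfrac12\sigma_j^2\big((w-w^*)^{(j)}\big)^2 .
\]
The condition number and the constant in our bounds are
\[
\kappa\eqdef\frac{c\,\sigma_1^2}{\sigma_2^2},\qquad
K_c\eqdef\frac{4c}{c-1}\le 8 .
\]
One step of SGD multiplies $\E{F_j}$ by
$1-2\delta\sigma_j^2+c\delta^2\sigma_j^4$. For $\delta=1/(c\sigma_1^2)$ both
factors are at most $1-1/\kappa$, so SGD attains the rate $\exp(-t/\kappa)$.
The main result says that HB improves this exponent by a factor of at most $K_c$.

\begin{proposition}\label{prop:lower}
For every stepsize\footnote{Stepsizes $\delta\le0$ are trivial. Taking
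expectations in~\eqref{eq:hb}, induction shows that the mean of each coordinate
of $w_t-w^*$ never moves towards zero. Hence $\E{f(w_t)}\ge f(w_0)$.}
$\delta>0$ and momentum $\alpha\in[0,1]$, there are $j\in\{1,2\}$ and $C>0$,
depending only on $c$, $\kappa$, $\delta\sigma_1^2$ and $\alpha$, such that for
every starting point $w_0$ and every $t\ge0$,
\[
\E{f(w_t)}-f(w^*)\;\ge\; C\exp\left(\frac{-K_c\,t}{\kappa}\right)F_j(w_0).
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The original form of the bound
follows at once, with prefactor $1$.

\begin{corollary}[Proposition~3 of~\citealp{kidambi2018}]\label{cor:orig}
Suppose that both coordinates of $w_0-w^*$ are nonzero. For every stepsize
$\delta$ and momentum $\alpha\in[0,1]$, there is a $T$ such that for all
$t\ge T$,
\[
\E{f(w_t)}-f(w^*)\;\ge\;\exp\left(\frac{-500\,t}{\kappa}\right)
\big(f(w_0)-f(w^*)\big).
\]
The same holds with any number larger than $K_c$ in place of $500$.
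\end{corollary}
\begin{proof}
Since $F_j(w_0)>0$, the quantity $C\,e^{(500-K_c)t/\kappa}F_j(w_0)$ tends to
infinity, and so it eventually exceeds $f(w_0)-f(w^*)$.
\end{proof}

\begin{remark}\label{rem:init}
The condition on $w_0$ is not printed in the original statement. It enters the
original proof in Lemma~13, where the initial error of each coordinate is
scaled to $1$, and it cannot be dropped. If $w_0-w^*$ is a nonzero multiple of
$e_j$, then $\alpha=0$ and $\delta=1/(c\sigma_j^2)$ multiply the expected error
by exactly $1-1/c$ at each step. When $\kappa>500c$, this violates the bound for
every positive prefactor.
\end{remark}

The exponent in Proposition~\ref{prop:lower} is the best possible for each $c$.

\begin{proposition}\label{prop:upper}
Fix $c\ge2$ and $0<K<K_c$. For all sufficiently large $\kappa$, there are
$\delta>0$, $\alpha\in(0,1)$ and $C'<\infty$ such that for every $w_0$ and
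every $t\ge0$,
\[
\E{f(w_t)}-f(w^*)\;\le\; C'\exp\left(\frac{-K\,t}{\kappa}\right)
\big(f(w_0)-f(w^*)\big).
\]
\end{proposition}

This is proved in Appendix~\ref{app:upper} and is not needed for the lower
bound. \citet{kidambi2018} suggested that their constant could be lowered to at
most $5$. By Propositions~\ref{prop:lower} and~\ref{prop:upper}, this is so
exactly when $c\ge5$. The optimal constant is $24/5$ for centered Gaussian $z$
and $8$ for $z=\pm\sqrt2$.

\section{Related Work}\label{sec:related}
{\bf Lower bounds for stochastic momentum}: The theorem, the instance and the
reduction to the second moments of one coordinate are due
to~\citet{kidambi2018}. So is the insight that the steep coordinate limits the
stepsize while the flat one limits the rate. \citet{liu2018} proved the
analogue for Nesterov's method on this instance, with Gaussian $z$ and a random
starting point. \citet{morwani2026} treat HB with Gaussian covariates, any
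spectrum and any batch size. They bound the spectral gap of the covariance
operator up to universal constants, and leave the passage to risk bounds for
future work. \citet{everett2026} study decoupled least squares problems that
share a stepsize and are sampled at different frequencies. Working with an
exact second moment recursion and a characteristic cubic, they find that at
small batch sizes momentum is no faster than SGD to leading order in high
dimension. These last two papers concern other data models and answer broader
questions, and our result does not subsume theirs.

{\bf Second moment dynamics and stability}: \citet{paquette2021}
and~\citet{lee2022} describe the loss of stochastic HB in high dimensional
limits by Volterra equations. Stability thresholds have been obtained from
generating functions~\citep{velikanov2022}, from a renewal
equation~\citep{wang2026}, and from an expansion of the dominant eigenvalue of
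the scalar moment recursion~\citep{andreyev2026}. A stability threshold or a
spectral bound is only part of a proof of Corollary~\ref{cor:orig}, which must
also deal with the given starting point and with possible oscillation of the
error. In Appendix~\ref{app:lower}, one inequality yields both the limit on the
stepsize and the limit on the rate. The starting point and the oscillation then
cost one short estimate each.

{\bf Quadratic potentials}: The technique is classical. Proving instability
with a function that starts positive and grows along trajectories goes back to
Lyapunov and~\citet{chetaev1961}. Lyapunov functionals give necessary and
sufficient conditions for the mean square stability of linear stochastic
difference equations~\citep{shaikhet1997}, and our potential is of this kind.
Quadratic certificates tuned to a target rate are a standard way to prove upper
bounds in optimization~\citep{lessard2016}. Writing the momentum as a product
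of two rates comes from the deterministic analysis of HB~\citep{polyak1964}.
What this note adds is the use of such a potential to prove the entire lower
bound, through the interval of Lemma~\ref{lem:window}, together with the
resulting sharp constant.

\section{Conclusions and Future Directions}\label{sec:disc}
One identity explains why HB fails to accelerate on the instance
of~\citet{kidambi2018}, and it determines the best exponent as
$\kappa\to\infty$. The argument relies on decoupled coordinates and on constant
parameters. It would be interesting to find an equally direct bound on the
error for coupled covariates, such as the Gaussian model
of~\citet{morwani2026}, or for parameters that change with time.

\appendix

\section{The Lower Bound: Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Fix a coordinate $j$, and write $u_t\eqdef(w_t-w^*)^{(j)}$ and
$x\eqdef\delta\sigma_j^2$. Since $a_ta_t^\top$ is diagonal, \eqref{eq:hb} reads
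\[
u_{t+1}=A_tu_t-\alpha u_{t-1},\qquad u_{-1}=u_0,
\]
where $A_t=1+\alpha-\delta(a_t^{(j)})^2$ is independent of the past, with mean
$s\eqdef1+\alpha-x$ and variance $v\eqdef(c-1)x^2>0$. The moments
$m_t\eqdef\E{u_t^2}$ and $p_t\eqdef\E{u_tu_{t-1}}$ therefore satisfy
\begin{equation}\label{eq:moments}
m_{t+1}=(s^2+v)\,m_t-2\alpha s\,p_t+\alpha^2m_{t-1},\qquad
p_{t+1}=s\,m_t-\alpha\,p_t .
\end{equation}
Fix a target rate $\rho\in(0,1]$ with $\rho^2\ge\alpha$, and put
$\beta\eqdef\alpha/\rho$ and $q\eqdef\rho+\beta$. Then $0\le\beta\le\rho\le1$
and
\begin{equation}\label{eq:qs}
q-s=x-(1-\rho)(1-\beta).
\end{equation}
The proof turns on the sign of
\[
g(x)\eqdef v-(\rho-\beta)\left(q-\frac{s^2}{q}\right),
\]
and there is one lemma for each sign.

\begin{lemma}\label{lem:slow}
If $g(x)\ge0$, then $m_t\ge C\rho^{2t}m_0$ for all $t\ge0$, where $C>0$ depends
only on $c,x,\alpha,\rho$.
\end{lemma}

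\begin{lemma}\label{lem:window}
If $g(x)<0$, then $\beta<\rho$ and
$\;(1-\rho)(1-\beta)<x<\dfrac{2(\rho-\beta)}{c-1}$.
\end{lemma}

\subsection{Proof}
\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Consider the potential
\[
V_t\eqdef m_t-\frac{2\beta s}{q}\,p_t+\beta^2m_{t-1},
\]
and substitute~\eqref{eq:moments} into $V_{t+1}-\rho^2V_t$. The weights are
chosen so that two of the three terms cancel. The coefficient of $m_{t-1}$ is
$\alpha^2-\rho^2\beta^2=0$, and that of $p_t$ is
$2\alpha s\,(-1+\beta/q+\rho/q)=0$. The coefficient of $m_t$ is
$v+s^2(1-2\beta/q)-(\rho^2-\beta^2)=g(x)$. Thus, whatever the sign of $g(x)$,
\begin{equation}\label{eq:key}
\boxed{\;V_{t+1}=\rho^2V_t+g(x)\,m_t\;}
\end{equation}
and $g(x)\ge0$ gives $V_t\ge\rho^{2t}V_0$.

The potential starts positive: $V_0=C_0m_0$ with
$C_0\eqdef1+\beta^2-2\beta s/q>0$. This is clear if $\beta=0$. Otherwise,
\eqref{eq:qs} gives $s<q+(1-\beta)^2$, and multiplying by $2\beta/q\in(0,1]$
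gives $2\beta s/q<2\beta+(1-\beta)^2=1+\beta^2$.

Finally, $V_t$ is at most a constant times $m_t$. Given the past, $u_{t+1}$ has
variance $vu_t^2$, so $m_{t+1}\ge vm_t$. Together with $m_{-1}=m_0$, this shows
that $m_{t-1}\le(1+1/v)\,m_t$ for all $t\ge0$. Since $|p_t|\le m_t+m_{t-1}$,
\[
C_0\,\rho^{2t}m_0\;\le\;V_t\;\le\;(1+|s|)(m_t+m_{t-1})
\;\le\;(1+|s|)(2+1/v)\,m_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We have $q-s^2/q=2(q-s)-(q-s)^2/q\le2(q-s)$. So, by~\eqref{eq:qs}, $g(x)<0$
implies
\[
0<(c-1)x^2<2(\rho-\beta)\big(x-(1-\rho)(1-\beta)\big).
\]
As $\rho-\beta\ge0$, both factors on the right are positive. The right side is
at most $2(\rho-\beta)x$, which gives the upper bound on $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $\rho=\max\{\sqrt\alpha,\,e^{-K_c/(2\kappa)}\}$ and let
$x_j=\delta\sigma_j^2$. Suppose that $g(x_1)$ and $g(x_2)$ are both negative.
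Lemma~\ref{lem:window} gives $\beta<\rho$, that is, $\sqrt\alpha<\rho$. Hence
$\rho=e^{-K_c/(2\kappa)}$, and $(1-\rho)/\rho\ge K_c/(2\kappa)$. Both $x_1$ and
$x_2$ lie in the interval of Lemma~\ref{lem:window}, and
$\rho-\beta\le\rho(1-\beta)$, so
\[
\frac{\kappa}{c}=\frac{x_1}{x_2}
<\frac{2(\rho-\beta)}{(c-1)(1-\rho)(1-\beta)}
\le\frac{2\rho}{(c-1)(1-\rho)}
\le\frac{4\kappa}{(c-1)K_c}=\frac{\kappa}{c},
\]
a contradiction. Therefore $g(x_j)\ge0$ for some $j$, and Lemma~\ref{lem:slow}
yields
\[
\E{f(w_t)}-f(w^*)\ge\E{F_j(w_t)}\ge C\rho^{2t}F_j(w_0)
\ge Ce^{-K_ct/\kappa}F_j(w_0).\qedhere
\]
\end{proof}

\section{Optimality of the Constant: Proof of Proposition~\ref{prop:upper}}
\label{app:upper}
We keep the notation of Appendix~\ref{app:lower} and use~\eqref{eq:key} with
the opposite sign of $g$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Since $K<K_c$, we can fix $\alpha\in(0,1)$ such that
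$\eta\eqdef\frac{4c}{c-\alpha}-K>0$. Choose $\delta$ so that
$x_1=\frac{2(1-\alpha)}{c-\alpha}$, which makes $x_2=cx_1/\kappa$, and let
$\rho=e^{-K/(2\kappa)}$. As $\kappa\to\infty$ we have $\rho\to1$ and
$\beta\to\alpha$, so $\beta<\rho$ for large $\kappa$. Write
\[
g(x)=(c-1)x^2-(\rho-\beta)\left(2(q-s)-\frac{(q-s)^2}{q}\right).
\]
By~\eqref{eq:qs}, $q-s\to x_1$ in the first coordinate, while in the second
$\kappa(q-s)\to cx_1-K(1-\alpha)/2=(1-\alpha)\eta/2$. Using
$2(1-\alpha)=(c-\alpha)x_1$, we obtain
\[
g(x_1)\to x_1^2\left(c-1-(c-\alpha)+\frac{1-\alpha}{1+\alpha}\right)
=-\frac{\alpha(1-\alpha)}{1+\alpha}\,x_1^2,
\qquad
\kappa\,g(x_2)\to-(1-\alpha)^2\eta .
\]
Both limits are negative, so $g(x_1)<0$ and $g(x_2)<0$ for large $\kappa$. In
each coordinate, \eqref{eq:key} then gives
$V_t\le\rho^{2t}V_0=C_0\rho^{2t}m_0$. Moreover, $g(x)<0$ and $\beta<\rho$ force
$s^2<q^2$, and completing the square gives
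\[
V_t=\E{\left(\beta u_{t-1}-\frac{s}{q}\,u_t\right)^2}
+\left(1-\frac{s^2}{q^2}\right)m_t
\;\ge\;\left(1-\frac{s^2}{q^2}\right)m_t .
\]
Hence $\E{F_j(w_t)}\le C'e^{-Kt/\kappa}F_j(w_0)$ for $j=1,2$, with $C'$
independent of $t$ and $w_0$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
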